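# How Much Slater's Condition Reduces Constraint Violation in Distributed Two-Point Bandit Convex Optimization with Reactive Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Yi, Ding, Cao, Johansson and Yang showed that two function values per iteration reproduce, in expectation, the regret and violation bounds of a distributed subgradient algorithm. The subgradient bounds also hold for *reactive* constraints, which are chosen after the query points are seen. We show that two values cannot reproduce this. Fix the network and the dimension $p$. Let $d=p-1$ without Slater's condition, $d=p-2$ with it, and $d=(p-2)/2$ with it and strongly convex losses, and suppose $d\ge2$. Against reactive constraints, every algorithm with $\mathcal O(T^{1-1/d})$ expected network regret has $\Omega(T^{1-1/d})$ expected network cumulative constraint violation. Without Slater's condition no regret assumption is needed, and the same lower bound applies to almost-sure guarantees for constraints fixed in advance. We match these bounds up to logarithms, on every sample path, for losses fixed in advance. If each loss is revealed after the decision, the expected regret is $\mathcal O(\sqrt{T\log T})$, or $\mathcal O(\log T)$ under strong convexity. If the losses are also seen at only two points, it is $\mathcal O(T^{1-1/d}\log T)$, provided $p\ge8$, $10$ and $16$ in the three cases. The algorithm knows the horizon and the problem constants, and it is not computationally efficient.

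## I. INTRODUCTION

In bandit convex optimization, a learner picks points of a convex set in $\mathbb R^p$ for $T$ iterations and sees the convex losses only through their values. A gradient estimator based on one value is given in [1]. In [2], two values are shown to give nearly the full-information regret. That estimator relies on a random direction that the adversary does not know. Against a *completely adaptive* adversary, who sees the queries first, the authors of [2] use $p+1$ values instead.

Long term constraints are introduced into this setting in [3], where the losses are revealed and a static constraint is evaluated at two points. For time-varying constraints and subgradient feedback, $\mathcal O(\sqrt T)$ regret and $\mathcal O(\sqrt T\log T)$ cumulative constraint violation are obtained in [4]. With fully revealed functions, smaller violation is traded against regret in [5], and both quantities are $\mathcal O(\log T)$ for strongly convex losses in fixed dimension [6]. Recent lower bounds concern one particular algorithm [7] or noisy constraint values [8].

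For networks, the authors of [9] obtain $\mathcal O(T^{\max\{c,1-c\}})$ regret and $\mathcal O(T^{1-c/2})$ violation for $c\in(0,1)$, and reduce the violation to $\mathcal O(T^{1-c})$ under Slater's condition. For strongly convex losses the reduction is from $\mathcal O(\sqrt{T\log T})$ to $\mathcal O(\log T)$. The same rates are obtained with two-point feedback in [10], which is the work closest to ours.

The guarantees of [9] and [10] nevertheless differ. Those of [9] hold for every realized sequence, so the constraints may react to what the agents do. Those of [10] are averages over directions that the constraints must not anticipate. The difference matters when the probes are observable, when the perturbations are deterministic, or when a violation budget must never be exceeded. We ask how far the bounds of [10] can be strengthened in this direction, and what remains of the benefit of Slater's condition. The results are as follows.

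- Without Slater's condition, reactive constraints force $\Omega(T^{1-1/(p-1)})$ violation, whatever the regret (Theorem 1). Constraints fixed in advance force the same amount with positive probability.
- With Slater's condition, we prove a regret–violation trade-off for reactive constraints (Theorem 2). At the best regret rates of [10], the violation is $\Omega(T^{1-1/(p-2)})$ for convex losses and $\Omega(T^{1-2/(p-2)})$ for strongly convex losses, for $p\ge4$.
- A new algorithm attains these exponents on every sample path when the losses are revealed, in the dimensions listed in TABLE I (Theorems 3 and 4). Thus Slater's condition removes exactly one dimension. Strong convexity alone does not change the exponent, but together with Slater's condition it halves the remaining dimension.
- For $p\ge8$, $10$ or $16$, depending on the case, the exponents are also attained with two-point feedback for the losses (Theorem 5). The regret then has the same exponent as the violation.

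**TABLE I.** Cumulative constraint violation at regret $\sqrt T$ (convex) or $\log T$ (strongly convex), with logarithmic factors omitted. The last row gives both lower and upper bounds; its upper bounds assume revealed losses.

| Reference | Constraint feedback | Reactive | Convex | Convex, Slater | Strongly convex | Strongly convex, Slater |
|---|---|---|---|---|---|---|
| [6], centralized | Function | Yes | $T^{1/2}$ | $T^{1/2}$ | $1$ | $1$ |
| [9] | Value and subgradient | Yes | $T^{3/4}$ | $T^{1/2}$ | $T^{1/2}$ | $1$ |
| [10] | Two values | No | $T^{3/4}$ | $T^{1/2}$ | $T^{1/2}$ | $1$ |
| This paper | Two values | Yes | $T^{1-\frac1{p-1}}$, $p\ge3$ | $T^{1-\frac1{p-2}}$, $p\ge4$ | $T^{1-\frac1{p-1}}$, $p\ge3$ | $T^{1-\frac2{p-2}}$, $p\ge6$ |

Section II states the problem, Section III the lower bounds, and Section IV the algorithm and its guarantees. Section V lists what remains open. The Appendix contains the proofs.

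**Notations:** $\|\cdot\|$ is the Euclidean norm, $\mathbb B(x,r)$ is a closed ball, and $\mathbb B=\mathbb B(0,1)$. The segment joining $x$ and $y$ is $[x,y]$, and $[\cdot]_+$ is the componentwise positive part. The letter $C$ and the symbols $\mathcal O,\Omega$ hide constants that depend on the problem parameters, including $n$ and $p$, but not on $T$. Throughout, $T$ is sufficiently large.

## II. PROBLEM FORMULATION

There are $n$ agents, which communicate at iteration $t$ over a directed graph $\mathcal G_t$. Agent $i$ selects a decision $x_{i,t}\in\mathbb X$ and a probe $x'_{i,t}\in\mathbb X$. It then observes its constraint $g_{i,t}:\mathbb X\to\mathbb R^{m_i}$ at these two points. Its loss $f_{i,t}$ is either *revealed* as a function or, as in [10], observed at the same two points.

Put $f_t=\frac1n\sum_if_{i,t}$, let $g_t$ stack the $g_{i,t}$, and let $\mathcal X_T=\{x\in\mathbb X:g_t(x)\le0\text{ for all }t\le T\}$. The metrics are those of [10]:
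$$\text{Net-Reg}(T)=\frac1n\sum_{i=1}^n\sum_{t=1}^Tf_t(x_{i,t})-\min_{x\in\mathcal X_T}\sum_{t=1}^Tf_t(x),$$
$$\text{Net-CCV}(T)=\frac1n\sum_{i=1}^n\sum_{t=1}^T\|[g_t(x_{i,t})]_+\|.$$

The losses and graphs are always fixed in advance. A **reactive adversary** chooses $g_{i,t}$ after seeing all decisions and probes up to and including iteration $t$. It does not see the agents' messages or future random numbers. A constraint sequence fixed in advance is a special case. The assumptions in force must hold on every play.

**Assumption 1.** $\mathbb X$ is closed and convex, and $r\mathbb B\subseteq\mathbb X\subseteq R\mathbb B$ with $r>0$.

**Assumption 2.** Each $f_{i,t}$ is convex and $G_1$-Lipschitz, with $|f_{i,t}|\le F$. Each $g_{i,t}$ has convex components and is $G_2$-Lipschitz. The set $\mathcal X_T$ is nonempty.

**Assumption 3.** The union of any $B$ consecutive graphs is strongly connected.

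These three assumptions are always made. The next two are made only where stated.

**Assumption 4 (Slater's condition).** Some $x_s\in\mathbb X$ satisfies $g_t(x_s)\le-\varsigma\mathbf 1$ for all $t\le T$, where $\varsigma>0$.

**Assumption 5.** Each $f_{i,t}$ is $\mu$-strongly convex, where $\mu>0$.

When Assumption 5 is not made we set $\mu=0$. The agents know $T$, $n$, the assumptions in force and their constants, but not $x_s$. Define
$$d=\begin{cases}p-1&\text{without Assumption 4},\\ p-2&\text{with Assumption 4 but not 5},\\ (p-2)/2&\text{with Assumptions 4 and 5}.\end{cases}\tag{1}$$

## III. LOWER BOUNDS

In this section $\mathbb X=\mathbb B$, $m_i=1$, $F=2$, $G_1=3$ and $G_2=2$. Where applicable, $\varsigma=1/2$ and $\mu=2$. The bounds hold for all randomized algorithms, even if the losses are announced in advance and observations are shared instantly. Only affine constraints are used. The constant $c_0>0$ depends only on $n$ and $p$.

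**Theorem 1.** *Let $p\ge2$ and suppose Assumption 4 is not made. With or without Assumption 5, for every algorithm there is a reactive adversary such that*
$$\mathbf E[\text{Net-CCV}(T)]\ge c_0T^{1-1/(p-1)}.$$
*There is also a constraint sequence, fixed in advance, on which $\text{Net-CCV}(T)\ge c_0T^{1-1/(p-1)}$ with positive probability.*

**Theorem 2.** *Suppose Assumption 4 is made, with or without Assumption 5. Let $d\ge1$ and $1\le Q\le c_0T$. If an algorithm has $\mathbf E[\text{Net-Reg}(T)]\le Q$ against every reactive adversary, then for one of them*
$$\mathbf E[\text{Net-CCV}(T)]\ge c_0\min\{T^{1-1/d},(T/Q)^{d-1}\}.\tag{2}$$
*If instead $\text{Net-Reg}(T)\le Q$ almost surely on every sequence fixed in advance, then on one such sequence $\text{Net-CCV}(T)$ is at least the right side of (2) with positive probability.*

Appendix B proves both theorems.

**Remark 1.** By Theorem 1, no algorithm achieves the $\mathcal O(\sqrt{T\log T})$ violation bound of [10] almost surely when $p\ge4$, or its $\mathcal O(T^{3/4})$ bound when $p\ge6$. By Theorem 2, its regret–violation pairs $(\sqrt T,\sqrt T)$ and $(\log T,\log T)$ under Slater's condition cannot be extended to reactive constraints when $p\ge5$. For $p=10$, the dimension simulated in [10], the logarithmic violation must become $\Omega(T^{3/4})$.

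**Remark 2.** The proof hides a feasible point by a volume argument, in the style of the resisting oracles of [11]. The constraint is tilted towards that point in a direction orthogonal to the queried line. The same device explains why the losses are not allowed to react. For $p\ge2$, a single agent could be given an affine loss that vanishes on its line and decreases towards a hidden random point, which forces linear regret.

## IV. DISTRIBUTED CHORD ELIMINATION ALGORITHM

### A. Algorithm Description

Lemma 1 reduces the network problem to the following single-agent problem. The losses $f_t$ are as above. The constraints are convex, $1$-Lipschitz functions $h_t:\mathbb X\to[0,\infty)$ with a common zero, so $h_t\le2R$. Regret is measured against the best common zero. Under Assumption 4 the common zeros contain a ball of radius $2\rho$, where
$$\rho=\tfrac r2\min\{1,\varsigma/(2RG_2)\}.$$

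*Candidates.* Put $\beta=2R/T$ and $\mathcal D=\{2^{1-j}R:0\le j\le\lceil\log_2T\rceil\}$. Let $\mathcal Y\subseteq(1-1/T)\mathbb X$ be a set of at most $(3T)^p$ points such that every point of $\mathbb X$ is within $\beta$ of $\mathcal Y$.

Under Assumption 4, let $\mathcal S$ be a fixed finite $\rho$-net of $\{s:\mathbb B(s,\rho)\subseteq\mathbb X\}$. A candidate is a pair $e=(y,s)\in\mathcal Y\times\mathcal S$. It represents the guess that
$$K_e=\operatorname{conv}(\{y\}\cup\mathbb B(s,\rho))$$
is nearly feasible. Without Assumption 4, take $\mathcal S=\{0\}$ and $K_e=\{y\}$. Put $L=\log(3|\mathcal Y||\mathcal S|)=\mathcal O(\log T)$.

*Chords.* Let $\lambda=\min\{\mu/(128G_1R),1/(8R^2)\}$ under Assumptions 4 and 5 together, and $\lambda=0$ otherwise. For candidates $e=(y,s)$ and $e'=(y',s')$, let $\Delta$ be the least element of $\mathcal D$ with $\Delta\ge\|y-y'\|$. Set
$$\theta=\lambda\Delta^2\le\tfrac12,\qquad z=(1-\theta)y+\theta s,\qquad z'=(1-\theta)y'+\theta s',\tag{3}$$
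$$\Gamma(e,e')=\{z'+\tau(z-z'):\tau\ge2/3\}.$$

The agent queries two points near the middle of the chord $[z,z']$. If it sees a violation, convexity shows that one of the rays $\Gamma(e,e')$ and $\Gamma(e',e)$ is infeasible. The adversary decides which one, so both rays should pass near many candidates. For a distribution $\pi$ on candidates, this is measured by
$$\kappa_\pi(e,e',a)=\pi\{e'':\operatorname{dist}(K_{e''},\Gamma(e,e'))\le a/2\}$$
and by the *score*
$$Z_\pi(e,e')=\max_{a\in\mathcal D}\frac{a^d}{\min\{\kappa_\pi(e,e',a),\kappa_\pi(e',e,a)\}}.$$
Lemma 3 provides a number $\Lambda=\mathcal O(\log^2T)$ that bounds the typical score under every $\pi$.

**Algorithm 1: Chord Elimination**

**Input:** a stepsize $\eta>0$ and any $\delta\in(0,1/6]$.

**Initialize:** all candidates are alive, $\pi_1$ is uniform, and the phase index is $j=0$.

**For** $t=1,\dots,T$:

1. Draw $e,e'$ independently from $\pi_t$. Reject the pair if its score exceeds $\Lambda T$, or would raise the total score of accepted pairs above $3\Lambda T(1+\log T)$. After a rejection, use a pair of living candidates with minimum score. Let $Z_t$ be the score of the pair used.
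2. With (3), select $x_t=(z+z')/2$ and $x'_t=x_t+\delta(z-z')$.
3. Put $\Gamma_t=\Gamma(e,e')$ if $h_t(x'_t)\ge h_t(x_t)$, and $\Gamma_t=\Gamma(e',e)$ otherwise. If $h_t(x_t)>2\beta$, permanently remove all $e''$ with $\operatorname{dist}(K_{e''},\Gamma_t)\le h_t(x_t)/2$. Let $\kappa_t$ be the $\pi_t$-mass removed.
4. Set $\ell_t(y,s)=f_t(y)$, and take $\pi_{t+1}\propto\pi_t\exp(-2^{-j}\eta\ell_t)$ on the living candidates.
5. If the $\kappa_t$ of the current phase sum to at least $6L$, increase $j$ by one and reset $\pi_{t+1}$ to be uniform on the living candidates.

Exponential weights on a grid are used for adversarial constraints in [5], where the whole constraint is visible. Excluding points beyond the larger of two values is classical in derivative-free minimization; see [12]. Here the weights are shaped by arbitrary losses and the surviving set is not convex, so the chord must work for an arbitrary distribution and at all scales at once.

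### B. Performance Analysis for Convex Case

**Theorem 3.** *Suppose the losses are revealed and Assumption 5 is not made. Let $p\ge3$ without Assumption 4, or $p\ge4$ with it. Run Algorithm 1 with $\eta=\min\{1/(4F),\sqrt{L/T}\}$ on the network as in Lemma 1. Against every reactive adversary, $\mathbf E[\text{Net-Reg}(T)]=\mathcal O(\sqrt{T\log T})$, and on every play*
$$\text{Net-CCV}(T)=\mathcal O\big(T^{1-1/d}\log^{5/d}T\big).\tag{4}$$

See Appendix C for the proof.

**Remark 3.** The algorithm uses only the clipped values $\|[g_{i,t}]_+\|$, whereas the lower bounds allow unclipped values. Clipping obstructs the primal–dual analysis under Slater's condition [9], [10], but in the present model it costs at most logarithmic factors. The gain comes from the feasible ball, which clipping preserves. An infeasible ray excludes its whole two-dimensional shadow as seen from that ball.

### C. Performance Analysis for Strongly Convex Case

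**Theorem 4.** *Suppose the losses are revealed and Assumption 5 is made. Let $p\ge3$ without Assumption 4, or $p\ge6$ with it. Take $\eta=\min\{1/(4F),\mu/(8G_1^2)\}$. Against every reactive adversary, $\mathbf E[\text{Net-Reg}(T)]=\mathcal O(\log T)$, and (4) holds on every play.*

See Appendix C for the proof.

**Remark 4.** The midpoint of a chord of length $\Delta$ saves order $\Delta^2$ in loss. Half of this saving cancels the variance term of exponential weights, an effect familiar from aggregation [13]. The other half pays for the move (3) towards the feasible ball. That move thickens the excluded region and halves $d$.

### D. Performance Analysis for Two-Point Loss Feedback

**Theorem 5.** *Suppose losses and constraints are both observed only at the two query points. Let $p\ge8$, $p\ge10$ and $p\ge16$, respectively, in the three cases of (1). A modification of Algorithm 1 has $\mathbf E[\text{Net-Reg}(T)]=\mathcal O(T^{1-1/d}\log T)$ against every reactive adversary, and satisfies (4) on every play.*

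See Appendix D for the modification and the proof.

**Remark 5.** Take $Q=T^{1-1/d}$ in Theorem 2. In these dimensions and with the feedback of [10], the minimax value of the larger of expected regret and expected violation against reactive constraints is $T^{1-1/d}$, up to logarithms. For $p\ge8$ and without Slater's condition, Theorems 1 and 5 also settle a question within the model of [10] itself. For sequences fixed in advance, the best almost-sure violation bound compatible with sublinear expected regret is $T^{1-1/(p-1)}$, up to logarithms.

## V. CONCLUSIONS

With two-point feedback and reactive constraints, the optimal violation exponent is $1-1/d$ in the dimensions and regret ranges stated above, with $d$ given by (1). Three cases remain open:

- matching upper bounds when $d<2$;
- the tightness of (2) when $Q$ is polynomially larger than $T^{1-1/d}$;
- whether two-point loss feedback allows (4) together with the regret rates of Theorems 3 and 4, or in dimensions below those of Theorem 5.

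## APPENDIX

### A. Useful Lemmas

A convex $G$-Lipschitz function $\psi$ on $\mathbb X$ has the convex $G$-Lipschitz extension $x\mapsto\min_{y\in\mathbb X}(\psi(y)+G\|x-y\|)$ to $\mathbb R^p$. We use this extension without comment.

We first remove the network.

**Lemma 1.** *Let $H=nB$ and $T'=\lfloor(T-H)/(2H)\rfloor$. Suppose a single-agent algorithm with horizon $T'$ has expected regret at most $Q$, and $\sum_th_t(x_t)\le U$ on every play, against every reactive adversary. Then, with the same type of loss feedback, the network can achieve*
$$\mathbf E[\text{Net-Reg}(T)]\le2HQ+C,\qquad\text{Net-CCV}(T)\le2nHG_2U+C\quad\text{on every play}.$$

*Proof.* Divide time into blocks of length $H$. A message that every recipient forwards reaches a new agent every $B$ iterations, and so reaches all agents within one block.

After one idle block, run two independent copies of the algorithm on alternate blocks. Throughout a block $I$, all agents use the two points of the active copy. That copy treats the block as one iteration, with loss and constraint
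$$\frac1H\sum_{t\in I}f_t(x),\qquad\frac1{nHG_2}\sum_{t\in I}\sum_{i=1}^n\|[g_{i,t}(x)]_+\|.$$
The first function inherits the assumptions on the losses. The second is convex, nonnegative, $1$-Lipschitz and zero on $\mathcal X_T$.

During the next block, the agents forward their observations, together with fresh random numbers drawn by agent 1. All agents can then perform the same step of that copy. Summing over the two copies gives the bounds. The fewer than $3H$ unused iterations cost $\mathcal O(1)$.

Under Assumption 4, put $\vartheta=2\rho/r$. The ball $\mathbb B((1-\vartheta)x_s,\vartheta r)$ lies in $\mathbb X$ and within $2R\vartheta\le\varsigma/G_2$ of $x_s$. Hence $\mathcal X_T$ contains a ball of radius $2\rho$. ∎

The next lemma is the source of the dimension count. A *chain* is a set with a total preorder $\preceq$. Write $\Gamma(u)=\{\tau u:\tau\ge2/3\}$.

**Lemma 2.** *Let $p\ge3$, $0<D\le2R$ and $\epsilon>0$.*

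*(i) $D\mathbb B$ can be partitioned into at most $C(1+D/\epsilon)^{p-1}$ chains in which $u'\preceq u$ implies $\operatorname{dist}(u',\Gamma(u))\le\epsilon$.*

*(ii) If $\|\sigma\|\ge\rho/2$, then $D\mathbb B$ can be partitioned into at most $C(1+D/\epsilon)^{p-2}$ chains in which $u'\preceq u$ implies $\operatorname{dist}([u',\sigma],\Gamma(u))\le\epsilon$.*

*Proof.* (i) Partition the unit sphere into pieces of diameter at most $\epsilon/D$, and group nonzero points by direction. The origin forms its own chain. Let $u'\preceq u$ mean $\|u'\|\ge\|u\|$. Then $\|u'\|u/\|u\|$ lies in $\Gamma(u)$ and within $\epsilon$ of $u'$.

(ii) Write $u=a\sigma+b\omega$, where $b\ge0$ and $\omega$ is a unit vector orthogonal to $\sigma$. The points with $b\le\epsilon/4$ split into $C(1+D/\epsilon)$ sets of diameter at most $\epsilon$. Any total preorder works on these, since $u\in\Gamma(u)$.

Group the other points by the index $j$ with $0.9b_j<b\le b_j$, where $b_j=0.9^jD$. Only indices with $b_j>\epsilon/4$ occur. Split group $j$ in two further ways:

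- by $\omega$, into $C(b_j/\epsilon)^{p-2}$ pieces of diameter at most $\epsilon/b_j$;
- by the slope $m=a/b$, into intervals of length $1/(4b_j)$.

Since $|m|\le D/(0.9b_j\|\sigma\|)$, a bounded number of intervals suffices. Summing the geometric series over $j$ gives the stated count.

Order each resulting set by slope. If $m'\le m$, then $\xi=b'(m-m')$ lies in $[0,1/4]$, and $[u',\sigma]$ contains
$$\frac{u'+\xi\sigma}{1+\xi}=\frac{b'}{1+\xi}(m\sigma+\omega').$$
Replacing $\omega'$ by $\omega$ moves this point by at most $\epsilon$. The new point is $\tau u$ with $\tau=b'/((1+\xi)b)\ge0.9/1.25>2/3$. ∎

We next bound the score of a random chord.

**Lemma 3.** *Let $p\ge3$. There is $\Lambda=\mathcal O(\log^2T)$ such that, for every $\pi$ and independent $e,e'\sim\pi$,*
$$\mathbf P(Z_\pi(e,e')>\zeta)\le\Lambda/\zeta\qquad\text{for all }\zeta>0.$$

*Proof.* Fix $e'$ and $a\in\mathcal D$. Group the candidates $e=(y,s)$ by $s$ and by the value of $\Delta$ for the pair $(e,e')$. There are $\mathcal O(\log T)$ groups. Within a group, $\theta$ and $z'$ are fixed. Since $2R\theta\le\Delta/2$, the vector $u=z-z'$ has norm at most $D=\min\{2R,2\Delta\}$. Moreover, $\Gamma(e,e')=z'+\Gamma(u)$.

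We claim that each group splits into at most $Ca^{-d}$ chains in which
$$e''\preceq e\quad\Longrightarrow\quad\operatorname{dist}(K_{e''},\Gamma(e,e'))\le a/2.\tag{5}$$
Without Assumption 4, this is Lemma 2(i) with $\epsilon=a/2$.

With Assumption 4, choose $s^\circ\in\mathbb B(s,\rho/2)$ with $\|s^\circ-z'\|\ge\rho/2$. Let $e''=(y'',s)$ be in the group, and put $z''=(1-\theta)y''+\theta s$. The convex set $K_{e''}$ contains $\mathbb B(z'',\theta\rho)$ and $\mathbb B(s^\circ,\theta\rho)$. It therefore contains the $\theta\rho$-neighborhood of $[z'',s^\circ]$. Lemma 2(ii), with $\sigma=s^\circ-z'$ and $\epsilon=a/2+\theta\rho$, now gives (5) with at most $Ca^{-(p-2)}$ chains. If Assumption 5 is also made, then
$$\epsilon=a/2+\lambda\rho\Delta^2\ge\Delta\sqrt{2\lambda\rho a}.$$
Hence $D/\epsilon\le Ca^{-1/2}$, and the count improves to $Ca^{-(p-2)/2}$. This proves the claim.

In one chain, consider the elements $e$ with $\kappa_\pi(e,e',a)<a^d/\zeta$. Applying (5) to a largest such element shows that their total mass is below $a^d/\zeta$. Summing over chains and groups gives
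$$\mathbf P\big(\kappa_\pi(e,e',a)<a^d/\zeta\mid e'\big)\le C(\log T)/\zeta.$$
A union bound over $a\in\mathcal D$ and the two orientations completes the proof. ∎

The restarts keep the total removed mass small at no cost in regret.

**Lemma 4.** *Suppose $\eta|\ell_t|\le1/4$ for all $t$, and a candidate $e^*$ is never removed. Then, on every play,*
$$\sum_t\big(\langle\pi_t,\ell_t\rangle-\ell_t(e^*)\big)\le\frac L\eta+\eta\sum_t\operatorname{Var}_{\pi_t}(\ell_t),\tag{6}$$
$$\sum_t\kappa_t\le(6L+1)(2+\log_2T).\tag{7}$$

*Proof.* In phase $j$, put $\eta_j=2^{-j}\eta$ and $m_t=-\eta_j^{-1}\log\langle\pi_t,\exp(-\eta_j\ell_t)\rangle$. Give each living candidate weight one at the start of the phase.

After reweighting at iteration $t$, the removed candidates carry a fraction at least $\exp(-1/2)\kappa_t\ge\kappa_t/2$ of the weight. So the total weight is multiplied by at most $\exp(-\eta_jm_t-\kappa_t/2)$. Comparison with the weight of $e^*$ gives
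$$\sum_{t\text{ in phase }j}(m_t-\ell_t(e^*))\le\frac1{\eta_j}\Big(L-\frac12\sum_{t\text{ in phase }j}\kappa_t\Big).$$

The right side is at most $L/\eta_j$ for every phase, and at most $-2L/\eta_j=-L/\eta_{j+1}$ for a completed phase. If there is more than one phase, the last is therefore paid for by its predecessor. In all cases, $\sum_t(m_t-\ell_t(e^*))\le L/\eta$. The inequality $\exp(x)\le1+x+x^2$ for $|x|\le1$ gives $\langle\pi_t,\ell_t\rangle\le m_t+\eta\operatorname{Var}_{\pi_t}(\ell_t)$, and (6) follows.

Each term $m_t-\ell_t(e^*)$ is at least $-1/(2\eta)$. Thus phase $j$ can be completed only if $2L/\eta_j\le T/(2\eta)$, which implies $2^j\le T$. Each phase removes mass at most $6L+1$, which gives (7). ∎

**Lemma 5.** *Let $d\ge2$, and let the $\ell_t$ in step 4 be any vectors with $\eta|\ell_t|\le1/4$.*

*(i) For every common zero $x^*$, some candidate $e^*=(y^*,s^*)$ with $\|y^*-x^*\|\le\beta$ is never removed.*

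*(ii) The expected number of rejections is at most $2$.*

*(iii) On every play, $\sum_th_t(x_t)=\mathcal O(T^{1-1/d}\log^{5/d}T)$.*

*Proof.* (i) Choose $y^*\in\mathcal Y$ within $\beta$ of $x^*$. Under Assumption 4, choose $s^*\in\mathcal S$ within $\rho$ of the center of the feasible ball. By convexity, $h_t\le\beta$ on $K_{e^*}$ for all $t$.

On the line $z'+\tau(z-z')$, the queries are at $\tau=1/2$ and $\tau=1/2+\delta\le2/3$. The two rays are $\tau\ge2/3$ and $\tau\le1/3$. Convexity therefore gives $h_t\ge h_t(x_t)$ on $\Gamma_t$. If $e$ is removed, then $\max_{K_e}h_t\ge h_t(x_t)/2>\beta$, so $e\ne e^*$.

(ii) By Lemma 3, the expected number of drawn scores above $\Lambda T$ is at most one. Let $U_t$ be the drawn score divided by $\Lambda T$ and truncated at $1$. Its conditional mean is at most
$$\int_0^1\min\{1,1/(Tu)\}\,du=(1+\log T)/T.$$
Since $\exp(u)\le1+2u$ on $[0,1]$, we have $\mathbf E\exp(\sum_tU_t)\le\exp(2(1+\log T))$. A rejection for the second reason alone implies $\sum_tU_t>3(1+\log T)$. By Markov's inequality this has probability at most $1/T$, so it contributes at most one rejection in expectation.

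(iii) By Lemma 3, the minimum score is at most $2\Lambda$. Hence $\sum_tZ_t=\mathcal O(T\log^3T)$ on every play.

If $h_t(x_t)>2\beta$, choose $a\in\mathcal D$ with $h_t(x_t)/2<a\le h_t(x_t)$. Then $\kappa_t\ge a^d/Z_t$, so $h_t(x_t)\le2(\kappa_tZ_t)^{1/d}$. As $d\ge2$, Hölder's inequality gives
$$\sum_th_t(x_t)\le2\beta T+2\Big(\sum_t\kappa_t\Big)^{1/d}\Big(\sum_tZ_t\Big)^{1/d}T^{1-2/d}.$$
Now apply (7). ∎

The last lemma is needed only for Theorem 5. Its first step adapts Dudley's approximation of convex bodies [14]. A minimax argument then makes the tangent points independent of the function.

**Lemma 6.** *Let $\pi$ be a distribution on $\mathcal Y$ with mean $\bar y$, and let $\alpha\in(0,1]$. There is a random map $\phi:\mathcal Y\to\mathcal Y$ with at most $M=C\alpha^{-p}\log T$ values such that every differentiable convex $G_1$-Lipschitz function $\psi$ on $\mathbb R^p$ satisfies*
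$$\mathbf E_\phi\mathbf E_{y\sim\pi}\big[\psi(y)-\psi(\phi(y))-\langle\nabla\psi(\phi(y)),y-\phi(y)\rangle\big]\le G_1\alpha^2\big(\mathbf E_\pi\|y-\bar y\|+\beta\big).$$

*Proof.* First fix $\psi$. Group the points $y$ by the least $\Delta\in\mathcal D$ with $\Delta\ge\|y-\bar y\|$. Partition $2\mathbb B$ into $C\alpha^{-p}$ cells of diameter at most $\alpha$, and split each group by the cell containing
$$(y-\bar y)/\Delta+\nabla\psi(y)/G_1.$$
Map each class to one of its members. For $y'=\phi(y)$, convexity and $\langle a,b\rangle\le\|a+b\|^2/4$ bound the bracket by
$$\langle\nabla\psi(y)-\nabla\psi(y'),y-y'\rangle\le G_1\Delta\alpha^2/4.$$
Since $\Delta\le2\|y-\bar y\|+\beta$, this map satisfies the required bound for the given $\psi$.

There are finitely many maps with at most $M$ values, and the error of each is linear in $\psi$. As $\psi$ varies, the vectors of errors form a convex set. This set misses the open orthant in which every coordinate exceeds the required bound. A separating hyperplane has a nonnegative normal, and normalizing it gives the law of $\phi$. ∎

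### B. Proofs of Theorems 1 and 2

*(i) The instance.* For Theorem 1, let $\Pi$ be the identity, $v(x)=0$ and $\epsilon=T^{-1/d}$. For Theorem 2, let $\Pi$ be the orthogonal projection onto the first $p-1$ coordinates, let $v(x)$ be the last coordinate, and put
$$\epsilon=\max\{T^{-1/d},17nQ/T\}.$$
Every loss is $|v(x)|$, or $|v(x)|+\|x\|^2$ under Assumption 5. Let $r_0=\sqrt{\epsilon/(16n)}$ under Assumptions 4 and 5 together, and $r_0=1$ otherwise.

Draw $w$ uniformly from the ball of radius $r_0$ about the origin in the range of $\Pi$. For any line $\mathcal L$ in that range, the volume of a cylinder gives
$$\mathbf P(\operatorname{dist}(w,\mathcal L)<16\epsilon)\le C(\epsilon/r_0)^{\operatorname{rank}\Pi-1}\le C_1\epsilon^d,\tag{8}$$
where $C_1\ge1$ depends only on $n$ and $p$. Put $N=\lfloor\epsilon^{-d}/(2C_1)\rfloor\le T/2$. For small $c_0$ and large $T$, we have $\epsilon\le1/16$ and $N\ge\epsilon^{-d}/(4C_1)$.

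Let $\chi_t$ be independent affine functions whose coefficient vectors are uniform in the ball of radius $1/2$ in $\mathbb R^{p+1}$. Then $|\chi_t|\le1$ on $\mathbb X$. These perturbations are needed only in part (iii).

Call iteration $t$ *marked* if $|v(x_{1,t})|\le\epsilon$ and fewer than $N$ earlier iterations were marked. Let $\mathcal L_t$ be a line in the range of $\Pi$ through $\Pi x_{1,t}$ and $\Pi x'_{1,t}$, with a fixed direction if these points coincide. If $t$ is marked and $\operatorname{dist}(w,\mathcal L_t)\ge16\epsilon$, set
$$g_{1,t}(x)=v(x)+3\epsilon+\epsilon\chi_t(x)-\tfrac14\langle a_t,x-x_{1,t}\rangle,\tag{9}$$
where $a_t$ is the unit vector pointing to $w$ from its nearest point on $\mathcal L_t$. All other constraints are the constant $-1$.

The function (9) is $2$-Lipschitz, and $g_{1,t}(w)\le4\epsilon-\frac14\operatorname{dist}(w,\mathcal L_t)\le0$. So $w\in\mathcal X_T$. In Theorem 2, its value at $(0,\dots,0,-1)$ is at most $-1+4\epsilon+1/4\le-1/2$, so Assumption 4 holds. The last term of (9) vanishes at both query points of agent 1. In particular, $g_{1,t}(x_{1,t})\ge\epsilon$.

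*(ii) Bounds in expectation.* Consider a reference run with the same random seed. In it, agent 1 receives the values of $v+3\epsilon+\epsilon\chi_t$ at marked iterations, and all other constraint values are $-1$. This run is independent of $w$.

Let $A$ be the event that $w$ is at distance at least $16\epsilon$ from all marked lines of the reference run. By (8), $A$ has conditional probability at least $1/2$ given that run. On $A$, the real and reference runs coincide, by induction on $t$.

Let $E$ be the event that the reference run has $N$ marked iterations. On $A\cap E$,
$$\text{Net-CCV}(T)\ge N\epsilon/n\ge\epsilon^{1-d}/(4nC_1).\tag{10}$$
In Theorem 1, $E$ always occurs, which proves the bound in expectation.

In Theorem 2, the loss at $w$ is at most $\epsilon/(16n)$. Hence every play satisfies
$$\text{Net-Reg}(T)\ge\frac1n\sum_t|v(x_{1,t})|-\frac{\epsilon T}{16n}.\tag{11}$$
On $A\setminus E$, at least $T/2$ iterations have $|v(x_{1,t})|>\epsilon$. If $\mathbf P(E)<1/2$, then $\mathbf P(A\setminus E)\ge1/4$, and the expected regret is at least $\epsilon T/(16n)>Q$. This contradicts the hypothesis. So $\mathbf P(A\cap E)\ge1/4$, and (10) gives (2). In both theorems, averaging allows $w$ and the $\chi_t$ to be fixed.

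*(iii) Sequences fixed in advance.* On $A$, either (10) holds or, in Theorem 2 only, (11) gives $\text{Net-Reg}(T)>Q$. Call such a play *bad*. A bad play has probability at least $1/2$.

Identify affine functions with points of $\mathbb R^{p+1}$. Let $\nu$ be Lebesgue measure plus a unit mass at the constant $-1$, and let $P$ be the law of the algorithm's seed. Given the seed, $w$ and the past, the law of $g_{1,t}$ is absolutely continuous with respect to $\nu$, because of $\chi_t$. The joint law of the seed and $(g_{1,t})_{t\le T}$ is therefore absolutely continuous with respect to $P\otimes\nu^{\otimes T}$.

The seed and the sequence determine the play. Hence the pairs for which the sequence satisfies the assumptions and the play is bad have positive $P\otimes\nu^{\otimes T}$-measure. By Fubini's theorem, one fixed sequence satisfying the assumptions gives a bad play with positive probability. This proves the remaining claims. ∎

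### C. Proofs of Theorems 3 and 4

By Lemma 1, it suffices to treat one agent. The dimension conditions say that $d\ge2$, so Lemma 5(iii) gives (4).

Let $\tilde x_t$ be the midpoint defined by the drawn pair, before any rejection. Put $V_t=\mathbf E_{e,e'\sim\pi_t}\|y-y'\|^2$. The point $\tilde x_t$ is within $2R\theta$ of $(y+y')/2$, so
$$f_t(\tilde x_t)\le\frac{f_t(y)+f_t(y')}2-\frac\mu8\|y-y'\|^2+2RG_1\lambda\Delta^2.$$
Now $\Delta^2\le4\|y-y'\|^2+\beta^2$ and $2RG_1\lambda\le\mu/64$. Since $f_t$ is fixed in advance,
$$\mathbf E[f_t(\tilde x_t)\mid\text{past}]\le\langle\pi_t,f_t\rangle-\mu V_t/16+\mu\beta^2,\tag{12}$$
where $\langle\pi_t,f_t\rangle$ is the mean of $f_t(y)$ under $\pi_t$.

Rejections cost at most $4F$ in expectation, by Lemma 5(ii). Apply Lemma 5(i) to the best common zero $x^*$. Replacing $x^*$ by $y^*$ costs at most $G_1\beta T=\mathcal O(1)$. The candidate $e^*$ may depend on the play, which is harmless because (6) holds on every play. So the expected regret is at most
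$$\frac L\eta+\sum_t\mathbf E\Big[\eta\operatorname{Var}_{\pi_t}(\ell_t)-\frac{\mu V_t}{16}\Big]+C.$$

For Theorem 3, use $\operatorname{Var}_{\pi_t}(\ell_t)\le F^2$. For Theorem 4, use $\operatorname{Var}_{\pi_t}(\ell_t)\le G_1^2V_t/2$, which makes every summand nonpositive. ∎

### D. Proof of Theorem 5

Again it suffices to treat one agent. Put $\gamma=T^{-1/d}$, $\eta=1/(\gamma T)$ and $\delta_0=r/T$. Take $\alpha=\gamma^{1/2}$ in the first two cases of (1), and $\alpha=\gamma^{1/4}$ in the third. The dimension conditions are equivalent to $\alpha^{-p}\le\gamma^{3-d}$, so in Lemma 6
$$M\le C\gamma^3T\log T.\tag{13}$$

*(i) The modification.* With probability $1-\gamma$, perform an iteration of Algorithm 1 with $\ell_t=0$. With probability $\gamma$, replace steps 1–3 by the following exploration step, which removes no candidate.

Draw $\phi$ from Lemma 6, applied to the $y$-marginal of $\pi_t$. Draw $b$ uniformly from $\phi(\mathcal Y)$ and $u$ uniformly from the unit sphere. Query $b$ and $b+\delta_0u$, which both lie in $\mathbb X$. For every candidate, living or not, set
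$$\ell_t(y,s)=\frac{|\phi(\mathcal Y)|}\gamma\,\mathbf 1\{\phi(y)=b\}\Big(f_t(b)+\frac p{\delta_0}\big(f_t(b+\delta_0u)-f_t(b)\big)\langle u,y-b\rangle\Big).$$

Stop exploring after $\lceil2\gamma T\rceil$ explorations. By the Chernoff bound, this limit is reached with probability at most $\exp(-\gamma T/3)$. It therefore changes the expected regret by $\mathcal O(1)$, and we ignore it in part (iii).

*(ii) Violation.* The expression in large parentheses is at most $F+2pG_1R$ in absolute value. Thus, for every $e$,
$$|\ell_t(e)|\le CM/\gamma,\qquad\mathbf E[\ell_t(e)^2\mid\text{past}]\le CM/\gamma.\tag{14}$$
By (13), $\eta|\ell_t|\le C\gamma\log T\le1/4$. Lemma 4 therefore applies, and the proof of Lemma 5 applies unchanged to the chord iterations. Exploration adds at most $2R\lceil2\gamma T\rceil$ to the violation. This proves (4).

*(iii) Regret.* Let $\psi_t(x)$ be the average of $f_t$ over $\mathbb B(x,\delta_0)$. This function is differentiable, convex and $G_1$-Lipschitz, and $f_t\le\psi_t\le f_t+G_1\delta_0$. The smoothing identity of [1] states that
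$$\nabla\psi_t(b)=\mathbf E_u\Big[\frac p{\delta_0}\big(f_t(b+\delta_0u)-f_t(b)\big)u\Big].$$
The conditional mean of $\ell_t$ is therefore
$$\bar\ell_t(y,s)=\mathbf E_\phi\big[f_t(\phi(y))+\langle\nabla\psi_t(\phi(y)),y-\phi(y)\rangle\big].$$
Convexity, Lemma 6 and $\mathbf E_{\pi_t}\|y-\bar y\|\le\sqrt{V_t}$ give
$$\bar\ell_t(y,s)\le f_t(y)+\frac CT,\qquad\langle\pi_t,f_t\rangle\le\langle\pi_t,\bar\ell_t\rangle+G_1\alpha^2\sqrt{V_t}+\frac CT.\tag{15}$$

Since $e^*$ depends on the play, we need a bound that is uniform over candidates. By (14),
$$\mathbf E\big[\exp\big(\eta(\ell_t(e)-\bar\ell_t(e))\big)\mid\text{past}\big]\le\exp(C\eta^2M/\gamma).$$
Iterating over $t$, summing over $e$ and using Jensen's inequality yields
$$\mathbf E\max_e\sum_t\big(\ell_t(e)-\bar\ell_t(e)\big)\le L/\eta+C\eta TM/\gamma.\tag{16}$$

Compared with playing a drawn chord, exploration costs at most $2F\gamma T$ in expectation. Combining this with (6), (12), (14)–(16) and Lemma 5(i)–(ii), the expected regret is at most
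$$\frac{2L}\eta+\frac{C\eta TM}\gamma+2F\gamma T+\sum_t\mathbf E\Big[G_1\alpha^2\sqrt{V_t}-\frac{\mu V_t}{16}\Big]+C.$$
By (13), the first three terms are $\mathcal O(\gamma T\log T)$. In the first two cases of (1), each summand is at most $2RG_1\gamma$. In the third case, it is at most $4G_1^2\alpha^4/\mu=4G_1^2\gamma/\mu$. The total is $\mathcal O(T^{1-1/d}\log T)$. ∎
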